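# Shared Randomness in Parallel Query Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-round parallel algorithms known to attain the fractional edge packing bound assume that the servers share random hash functions. We prove larger lower bounds when they share only $r$ random bits. We consider full conjunctive queries without self-joins, on relations with at most $n^\delta$ tuples ($\delta<1$) over a domain of size $n$. An algorithm must report no false answers, and must report each answer with probability at least $1/2$. Let $\Lambda=\max(1,2^{-r}\log n)$.

We show that the number of servers required by a packing $\mathbf u$ grows by the factor $\Lambda^{1-\max_j u_j}$, provided that the load is at most a $1/\Lambda$ fraction of each relation. In this range the bound is tight up to a constant factor, for every query, on data without heavy hitters. Thus the simple join and the triangle query need $\log\log n-O(1)$ shared bits to reach the packing bound, and that many suffice.

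We also give a deterministic one-round algorithm for every query. For the simple join of two matchings of $M$ bits on $p$ servers, with $p\ge\log^2 n$ and at least $p^2$ tuples, the optimal deterministic load is $\Theta\big(\frac Mp\cdot\frac{\log n}{\log\log n}\big)$. Finally, once $\log n$ exceeds a constant times $2^rp\log p$, every query is as hard as the cartesian product of its relations.

## 1 Introduction

A parallel join works because tuples stored far apart arrive at the same server. In a single round the senders cannot negotiate where to meet, so they rely on a common hash function. That function must be independent of the data: otherwise even a relation with no repeated value may be sent entirely to one server.

The HyperCube algorithm (HC) of Afrati and Ullman [1] applies this idea to multiway joins. Beame, Koutris and Suciu [4, 5] proved it optimal on skew-free data, up to a polylogarithmic factor. If the relations $S_1,\dots,S_\ell$ occupy $\mathbf M=(M_1,\dots,M_\ell)$ bits, their bound on the load per server is

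$$L_{\rm lower}(\mathbf M,p)=\max_{\mathbf u}\left(\frac{K(\mathbf u,\mathbf M)}{p}\right)^{1/|\mathbf u|},\qquad K(\mathbf u,\mathbf M)=\prod_j M_j^{u_j}.$$

Here $\mathbf u$ ranges over the nonzero fractional edge packings of the query, and $|\mathbf u|=\sum_j u_j$. Later work extends this bound to worst-case skew [6, 13] and to heterogeneous servers [10]. For recent progress with several rounds, see [11].

These one-round algorithms receive their shared random bits for free, although agreeing on them takes communication. The corresponding lower bounds fix a distribution on the inputs, so they cannot distinguish a randomized algorithm from a deterministic one. Deterministic joins based on sorting are known [12], but they take several rounds. To our knowledge, it has remained open whether one round without shared randomness requires load above $L_{\rm lower}$.

**Our Contribution.** We show that it does, and we find the amount. Throughout, the query is fixed, and the cardinalities satisfy $2\le p\le m_j\le n^\delta$ for a constant $\delta<1$, with $n$ sufficiently large. Algorithms have $r$ shared bits and any number of private ones. An algorithm *computes* the query if it never reports a false answer and reports each true answer with probability at least $1/2$. Our lower bounds count bits, allow arbitrary encodings, and hold on *matching* databases, where no value repeats in a column. Unless stated otherwise, our upper bounds hold on all *light* databases, where no value occurs more than $m_j/p$ times in a column of $S_j$.

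**Overview of the results.** Consider first $S_1(x,z),S_2(y,z)$, where both relations have $M$ bits. One can fix $O(\log n)$ hash functions so that, on every light input, most of them are safe for each tuple. Running a hash join with all of them costs $O(M\log n/p)$. With private coins we can arrange the functions in a square. Each $S_1$-tuple uses a random row and each $S_2$-tuple a random column, which costs $O(M\sqrt{\log n}/p)$. Our main theorem says that this is optimal, and gives the answer for all queries. Define

$$\Lambda=\max\{1,\,2^{-r}\log n\},\qquad L_\Lambda=\max_{\mathbf u:\,|\mathbf u|\ge1}\left(\frac{\Lambda^{1-\|\mathbf u\|_\infty}\,K(\mathbf u,\mathbf M)}{p}\right)^{1/|\mathbf u|}.$$

For $\Lambda=1$ this is $L_{\rm lower}$, since scaling a packing up only increases its term.

**Theorem 1.1.** *Let $\Lambda\le p$.*

*(a) Every algorithm with $r$ shared bits that computes $q$ on matching databases has load $\Omega(\min\{L_\Lambda,\ \min_j M_j/\Lambda\})$.*

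*(b) Some algorithm with $r$ shared bits computes $q$ on light databases with load $O(L_\Lambda)$.*

*The optimal load is therefore $\Theta(L_\Lambda)$ whenever $L_\Lambda=O(\min_j M_j/\Lambda)$. For equal cardinalities, this condition holds if $\Lambda\le p^{1/\ell}$.*

Next we remove the private coins, so that every answer must be reported. When all cardinalities equal $m$ we write $M=m\log n$. The largest value $|\mathbf u|$ of a packing is denoted $\tau^*$.

**Theorem 1.2.** *The following hold for deterministic algorithms.*

*(a) If $\log n\le p$, every query can be computed on light databases with load $O(L_{\rm lower}(\mathbf M,p/\log n))$.*

*(b) Suppose that the cardinalities are equal and that $q$ has $\tau^*$ pairwise disjoint atoms, as every bipartite graph query does. Then, with no upper limit on $n$, the optimal load on light databases is within a factor $O(\log p)$ of*

$$M\cdot\min\{p^{-1/\ell},\ (\log n/p)^{1/\tau^*}\}.$$

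*(c) Consider the simple join with equal cardinalities, $m\ge p^2$ and $p\ge\log^2n$. If join values have frequency at most $m/p^2$, the optimal load is $\Theta\big(\frac Mp\cdot\frac{\log n}{\log\log n}\big)$.*

The table shows the resulting loads on matchings, up to constants, for $m\ge p^2$ and $\log n\le p^{1/3}$.

| | shared bits [5] | private coins only | deterministic |
|---|---|---|---|
| join | $M/p$ | $M\sqrt{\log n}/p$ | $M\log n/(p\log\log n)$ |
| triangle | $M/p^{2/3}$ | $M(\log n)^{1/3}/p^{2/3}$ | between the private-coin load and $M(\log n)^{2/3}/p^{2/3}$ |

On very large domains, the structure of the query stops helping altogether.

**Theorem 1.3.** *There is a constant $C$ such that, if $\log n\ge C\,2^rp\log p$, the optimal load for $q$ on matching databases is*

$$\Theta\Big(\max_{\emptyset\ne J\subseteq[\ell]}\big(\textstyle\prod_{j\in J}M_j\,/\,p\big)^{1/|J|}\Big).$$

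*This is the load of the cartesian product of the $\ell$ relations.*

Several ingredients come from earlier work. Using a majority of logarithmically many hashed copies is the idea of Upfal and Wigderson [17] for simulating shared memory, where they also proved a lower bound of the form $\log/\log\log$. Newman [14] showed that logarithmically many shared bits in the input length suffice for communication protocols. The row and column device, and square-root lower bounds, are known for equality with simultaneous messages [2, 3, 15]; see [8] for many players. Random test sets appear in the degree bound for dispersers [16]. Counting known tuples and applying Friedgut's inequality follows [4, 5].

The main new step is in the proof of Theorem 3.6. We apply the inequality separately inside and outside one atom. This yields a small weight vector on the servers that a large set of that atom's tuples cannot avoid.

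Section 2 defines the model. Section 3 proves Theorems 1.1 and 1.3, and Section 4 proves Theorem 1.2. Section 5 allows heavy hitters. The proof of the hashing lemma is in the appendix.

## 2 Preliminaries

### 2.1 Massively Parallel Communication

We use the input-server model of [5]. Input server $j$ holds $S_j$ and knows all cardinalities. It also sees a shared uniform *seed* $\sigma\in[R]$, where $R=2^r$, and its own private coins. It sends one string to each of the $p$ servers. These then report answers, using the seed and the strings they received. The *load* $L\ge1$ is an upper bound on the number of bits that any server receives. Local computation is unrestricted.

Our algorithms use $O(p)$ virtual servers. Assigning $O(1)$ of these to each real server changes the load by a constant factor. Constants depend only on $q$ and $\delta$, and $\log$ has base 2.

### 2.2 Conjunctive Queries

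The query $q(x_1,\dots,x_k)=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell)$ is full and has no self-joins. Atom $S_j$ has $a_j\ge1$ distinct variables, and we write $i\in S_j$ if $x_i$ is one of them. Its relation has $m_j$ tuples over $[n]$, and $M_j=a_jm_j\log n$. For $\mathbf a\in[n]^k$, the projection on $S_j$ is $\mathbf a_j$. A *fractional edge packing* is a vector $\mathbf u\ge0$ with $\sum_{j:i\in S_j}u_j\le1$ for every $i$.

### 2.3 Finner's Inequality

Let $f_1,f_2,\dots$ be nonnegative functions on a finite product probability space, each depending on a specified set of coordinates. Let $u_j\ge 0$ be weights such that, for every coordinate, the functions using it have total weight at most 1. Then [7]

$$\mathbf E\prod_j f_j^{u_j}\le\prod_j(\mathbf E f_j)^{u_j},\tag{1}$$

where $0^0=1$. This is the packing form of Friedgut's inequality [9].

## 3 Limited Shared Randomness

### 3.1 The Algorithm

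Given integer shares $p_1,\dots,p_k$, a *copy* of HC is a grid of $\prod_ip_i$ servers with one hash function for each variable. A tuple of $S_j$ hashes to one of $P_j=\prod_{i\in S_j}p_i$ *cells*. Sending the tuple to the copy means sending it to all servers whose coordinates agree with its cell. If all projections of an answer are sent to the same copy, one server receives them all and reports the answer.

**Analysis of the Load Per Server.** Put $\varepsilon=1/(2\ell)$ and $\eta=2^{-4/\varepsilon}$. A *batch* for $S_j$ is a matching in $[n]^{a_j}$ with at most $\lceil\eta P_j\rceil$ tuples.

**Lemma 3.1.** *There is a constant $C_0$ such that, for all shares and all $d\ge C_0\log n$, one can fix $d$ copies of HC with the following property. For every $j$ and every batch $U$ for $S_j$, there are sets $D(t)\subseteq[d]$, one for each $t\in U$, such that:*

1. *$|D(t)|\ge(1-\varepsilon)d$;*
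2. *distinct tuples $t,t'\in U$ have different cells in every copy of $D(t)\cap D(t')$.*

In a light relation, each tuple agrees in some column with fewer than $a_jm_j/p$ others. Greedy coloring therefore splits the relation into at most $a_jm_j/p$ matchings. Cutting these into batches gives

$$N_j\le \frac{a_jm_j}{p}+\frac{m_j}{\eta P_j}\tag{2}$$

batches. If each tuple $t$ is sent only to copies in $D(t)$, a server receives at most one tuple from each batch.

**Choosing the Shares.** Besides the share $p_i$ of each variable, we give each relation a number $b_j$ of *labels*.

**Lemma 3.2.** *If $1\le\Lambda\le p$, there are reals $p_i,b_j\ge1$ such that*

$$\prod_jb_j\ge\Lambda,\qquad \prod_ip_i\prod_jb_j\le p,\qquad b_j\prod_{i\in S_j}p_i\ge M_j/L_\Lambda\quad\text{for all } j.$$

*Proof.* Write $e_i=\log p_i$ and $f_j=\log b_j$. We minimize $\sum_ie_i+\sum_jf_j$ over $\mathbf e,\mathbf f\ge0$, subject to

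$$\sum_jf_j\ge\log\Lambda,\qquad f_j+\sum_{i\in S_j}e_i\ge\log(M_j/L_\Lambda)\quad\text{for all }j.$$

The dual maximizes $u_0\log\Lambda+\sum_ju_j\log(M_j/L_\Lambda)$, where $\mathbf u$ is a packing, $u_0\ge0$, and $u_0+u_j\le1$ for all $j$. It is best to take $u_0=1-\|\mathbf u\|_\infty$.

The objective is then at most $\log p$ when $|\mathbf u|\ge1$, by the definition of $L_\Lambda$. It is at most $\log p$ when $\mathbf u=0$, because $\Lambda\le p$. Any other $\mathbf u$ lies on the segment from $0$ to the packing $\mathbf u/|\mathbf u|$, and the objective is affine on that segment. ∎

*Proof of Theorem 1.1(b).* Round the numbers in Lemma 3.2 up to integers. Since $R\Lambda\ge\log n$, multiplying $b_1$ by a constant ensures that $d=R\prod_jb_j\ge C_0\log n$. Index the $d$ copies of Lemma 3.1 by

$$(\sigma,\alpha_1,\dots,\alpha_\ell)\in[R]\times\mathbb Z_{b_1}\times\dots\times\mathbb Z_{b_\ell}.$$

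Only the copies whose first index equals the seed are used. They need $O(p)$ virtual servers.

Input server $j$ forms its batches and draws a private uniform shift $\rho_j\in\mathbb Z_{b_j}$. Batch number $\beta$ receives the label $\beta+\rho_j \bmod b_j$. A tuple $t$ is sent to the copies in $D(t)$ that are in use and whose index $\alpha_j$ equals the label of its batch.

A server receives at most $\lceil N_j/b_j\rceil$ tuples of $S_j$. By (2) and $m_j\ge p$, this is $O(M_j/p+M_j/(b_jP_j))$ bits. The second term is $O(L_\Lambda)$ by Lemma 3.2. So is the first, because the $j$-th unit vector is a packing.

Fix an answer $\mathbf a$. The seed and the labels of $\mathbf a_1,\dots,\mathbf a_\ell$ specify a uniformly random copy. With probability at least $1-\ell\varepsilon=1/2$ it belongs to every $D(\mathbf a_j)$, and then $\mathbf a$ is reported. ∎

When $r=0$, we can run $O(\log\max_jm_j)$ independent repetitions in parallel. This reports all answers with high probability, and multiplies the load by the number of repetitions.

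### 3.2 The Lower Bound

Fix an algorithm with load $L$ that computes $q$ on the matching databases with cardinalities $m_1,\dots,m_\ell$. Set

$$\theta=\frac{1-\delta}{2},\qquad \gamma=\frac{\theta}{2\max_j a_j},\qquad G_j=\frac{\gamma M_j}{L}.$$

Given the seed, a server *knows* a tuple $t$ of $S_j$ if $t$ belongs to every matching of size $m_j$ that could have produced its message from input server $j$. A server that reports $\mathbf a$ must know every $\mathbf a_j$. Otherwise we could replace one relation and obtain a false report with positive probability.

Let $\Sigma=[R]\times[p]$ be the set of pairs of a seed and a server. Each matching $S_j$ of size $m_j$ that contains $t$ defines a *profile* of $t$. This is the vector $\pi\in[0,1]^\Sigma$ whose entry is the probability, given the seed, that the server knows $t$. A tuple has many profiles, because its routing may depend on the rest of its relation. For a deterministic algorithm, all profiles are 0/1 vectors. For $w\in\mathbb R_{\ge0}^\Sigma$ we write $|w|=\sum_sw_s$.

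**Lemma 3.3.** *For every $\mathbf a\in[n]^k$ and every choice of profiles $\pi_j$ of the tuples $\mathbf a_j$,*

$$\sum_{s\in\Sigma}\prod_j\pi_{j,s}\ge R/2 .$$

*Proof.* The matchings that define the profiles form a database with answer $\mathbf a$. Given the seed, the input servers act independently. By the union bound, the sum divided by $R$ is at least the probability that $\mathbf a$ is reported. ∎

**Lemma 3.4.** *Let $U\subseteq[n]^{a_j}$ be a matching with $|U|\ge n^{1-\theta}$. Choose $t\in U$ uniformly, and then a uniform $m_j$-subset of $U$ containing $t$. The resulting profile of $t$ satisfies $\mathbf E\,\pi_s\le1/G_j$ for every $s\in\Sigma$.*

*Proof.* Equivalently, choose a uniform $m_j$-subset $S\subseteq U$ and then a uniform $t\in S$. Fix the seed and the server, and let $T\subseteq S$ be the set of known tuples. Then $\mathbf E\,\pi_s=\mathbf E|T|/m_j$.

A message with known set $T$ can occur only if $T\subseteq S$. Its probability is therefore at most $(m_j/|U|)^{|T|}\le n^{-\theta|T|}$. There are fewer than $2^{L+1}$ messages, so $\mathbf E\,n^{\theta|T|}\le2^{L+1}$. Jensen's inequality gives $\mathbf E|T|\le2L/(\theta\log n)\le m_j/G_j$. ∎

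Call $t\in[n]^{a_j}$ *stuck on* $w$ if every profile $\pi$ of $t$ has $\langle w,\pi\rangle>|w|/G_j$.

**Lemma 3.5.** *(a) For every $j$ and every $w\ge0$, less than an $n^{-\theta}$ fraction of $[n]^{a_j}$ is stuck on $w$.*

*(b) For every $\mathbf u\in[0,1]^\ell$, one can choose a profile $\pi_j(t)$ for each $j$ and $t\in[n]^{a_j}$ so that the averages $\bar\pi_{j,s}=\mathbf E_t\,\pi_{j,s}(t)$ satisfy*

$$\sum_s\prod_j\bar\pi_{j,s}^{\,u_j}\le Rp\prod_jG_j^{-u_j}.$$

*Proof.* Identify $[n]$ with $\mathbb Z_n$. The cosets of the subgroup generated by $(1,\dots,1)$ partition $[n]^{a_j}$ into matchings of size $n$.

(a) If the claim fails, one coset contains a set $U$ of at least $n^{1-\theta}$ stuck tuples. Lemma 3.4 gives $\mathbf E\langle w,\pi\rangle\le|w|/G_j$ on $U$, a contradiction.

(b) Choose each $\pi_j(t)$ independently, from a uniform $m_j$-subset of the coset of $t$ that contains $t$. Then $\mathbf E\,\bar\pi_{j,s}\le1/G_j$ by Lemma 3.4. By independence across $j$ and concavity, the inequality holds in expectation. Hence it holds for some choice. ∎

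Let $\mathbf u$ be a packing. Average Lemma 3.3 over $\mathbf a$, using the profiles of Lemma 3.5(b). Since $\pi_{j,s}\le\pi_{j,s}^{u_j}$, inequality (1) gives

$$p\ge\tfrac12\prod_jG_j^{u_j}.\tag{3}$$

This is the bound of [5]. We now strengthen it.

**Theorem 3.6.** *Let $\mathbf u$ be a packing and $S_j$ an atom. Suppose that $u_j=\|\mathbf u\|_\infty$, or that the algorithm is deterministic. Then, with $c=\theta/1024$,*

$$p\ \ge\ c\cdot\min\Big\{\frac{u_j\log n}{R},\ G_j\Big\}^{1-u_j}\prod_{i=1}^\ell G_i^{u_i}.$$

*Proof.* Take $j=1$ and write $v=u_1$. The case $v=0$ is trivial and the case $v=1$ is (3). So assume $0<v<1$, and put $\kappa=v/(1-v)$.

**Step 1: fixing the other relations.** Choose profiles by Lemma 3.5(b), with $u_1$ replaced by 0. Write $\mathbf a=(t,z)$, where $t$ assigns the variables of $S_1$ and $z$ assigns the rest. Define

$$\omega_s(t,z)=\prod_{i\ne1}\pi_{i,s}(\mathbf a_i),\qquad y_s(z)=\big(\mathbf E_t\,\omega_s(t,z)^\kappa\big)^{1-v}.$$

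Under either hypothesis,

$$\omega_s^\kappa\le\prod_{i\ne1}\pi_{i,s}^{\,u_i/(1-v)}.$$

In the first case this holds because $u_i\le v$ and $\pi_{i,s}\le1$. In the second it holds because all entries are 0 or 1.

On each variable of $S_1$, the weights $u_i/(1-v)$ with $i\ne1$ sum to at most 1. Applying (1) to $t$ gives $y_s(z)\le\prod_{i\ne1}(\mathbf E_t\,\pi_{i,s})^{u_i}$. Applying (1) to $z$ then gives $\mathbf E_z\,y_s(z)\le\prod_{i\ne1}\bar\pi_{i,s}^{\,u_i}$. We can therefore fix $z$ so that

$$Z:=\sum_sy_s\le Rp\prod_{i\ne1}G_i^{-u_i}.$$

From now on we omit $z$. We also discard the indices with $y_s=0$, on which $\omega_s$ vanishes. Some index remains, by Lemma 3.3.

**Step 2: thresholds.** Let $B=RG_1/32$ and $\nu_s=By_s/Z$, so that $|\nu|=B$. Since $1/(1-v)-\kappa=1$,

$$X:=\mathbf E_t\sum_s\Big(\frac{\omega_s(t)}{\nu_s}\Big)^{\kappa}=\Big(\frac ZB\Big)^{\kappa}\sum_sy_s=\Big(\frac Z{B^v}\Big)^{\frac1{1-v}}\le R\left(\frac{32p}{\prod_iG_i^{u_i}}\right)^{\frac1{1-v}}.\tag{4}$$

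We will show that

$$X>\min\{B,\ \theta\kappa\ln n/8\}.\tag{5}$$

Since $\kappa\ge v$, the right side of (5) is at least $R\,(\theta/32)\min\{G_1,\ v\log n/R\}$. Thus (4) and (5) imply the theorem. Suppose that (5) fails.

**Step 3: one vector dominates many tuples.** Call $t$ *typical* if $\sum_s(\omega_s(t)/\nu_s)^\kappa\le2X$. At least half of the tuples are typical.

Let $w_s=\nu_s\xi_s$, where the $\xi_s$ are independent and $\Pr[\xi_s\ge x]=x^{-2}$ for $x\ge1$. Note that $\mathbf E\,\xi_s=2$. Write $\ln^+x=\max(0,\ln x)$, which is at most $x^\kappa/\kappa$. For typical $t$,

$$\Pr[w\ge\omega(t)]=\exp\Big(-2\sum_s\ln^+\frac{\omega_s(t)}{\nu_s}\Big)\ge e^{-4X/\kappa}\ge n^{-\theta/2}.$$

Conditioned on this event, $w_s$ is distributed as $\max\{\nu_s,\omega_s(t)\}\,\xi_s$. At most $2X$ indices have $\omega_s(t)>\nu_s$, and $\omega_s(t)\le1$ always. The conditional expectation of $|w|$ is therefore at most $2(B+2X)\le6B$. By Markov's inequality, $|w|\le12B$ with conditional probability at least $1/2$.

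Averaging over $t$, we obtain one fixed vector $w$ with $|w|\le12B$ such that $w\ge\omega(t)$ for at least a fraction $\frac14n^{-\theta/2}\ge n^{-\theta}$ of all tuples $t$.

**Step 4: a missed answer.** By Lemma 3.5(a), one of these tuples $t$ is not stuck on $w$. It has a profile $\pi$ with

$$\sum_s\pi_s\,\omega_s(t)\le\langle w,\pi\rangle\le\frac{12B}{G_1}=\frac{3R}{8}.$$

This contradicts Lemma 3.3 for $\mathbf a=(t,z)$. ∎

*Proof of Theorem 1.1(a).* We may assume that $L\le\gamma\min_jM_j/\Lambda$, so that $G_j\ge\Lambda$ for all $j$. Take a packing with $|\mathbf u|\ge1$, and let $v=\|\mathbf u\|_\infty\ge1/\ell$. Use (3) if $\Lambda=1$, and Theorem 3.6 otherwise. In both cases

$$p\ge (c/\ell)\,\Lambda^{1-v}K(\mathbf u,\mathbf M)\,(\gamma/L)^{|\mathbf u|}.$$

Solving for $L$ and maximizing over $\mathbf u$ gives $L\ge(\gamma c/\ell)L_\Lambda$.

For the last sentence of the theorem, note that $(\Lambda^{1-v}/p)^{1/|\mathbf u|}\le p^{-v/|\mathbf u|}\le p^{-1/\ell}$. With equal cardinalities this gives $L_\Lambda=O(M/p^{1/\ell})$. ∎

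**Example 3.7.** Let the cardinalities be equal and let $\Lambda\le p^{1/\ell}$.

- For the star $S_1(z,x_1),\dots,S_\ell(z,x_\ell)$, the maximum is at $u_j=1/\ell$. The optimal load is $\Theta(M\Lambda^{1-1/\ell}/p)$.
- For the triangle, the maximum is at $(1/2,1/2,1/2)$. The optimal load is $\Theta(M\Lambda^{1/3}/p^{2/3})$.
- For the path with three edges, every packing has $|\mathbf u|\le1+\|\mathbf u\|_\infty$. The optimal load remains $\Theta(M/\sqrt p)$, so shared bits are of no help.

**Corollary 3.8.** *Let the cardinalities be equal and let $\log n\le p^{1/\ell}$. If some packing of value $\tau^*$ has all weights below 1, then load $O(L_{\rm lower})$ is achievable on matching databases if and only if $r\ge\log\log n-O(1)$.*

*Proof.* That packing gives $L_\Lambda\ge\Lambda^{\Omega(1)}\cdot\Omega(L_{\rm lower})$. On the other hand $L_\Lambda\le\Lambda L_{\rm lower}$. Now apply Theorem 1.1. ∎

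### 3.3 Large Domains

*Proof of Theorem 1.3.* Let $Q=4\ell p$ and $\mathcal W=\{0,1/Q,\dots,1\}^\Sigma$. For a large enough $C$ we have $\ell|\mathcal W|<n^\theta$. By Lemma 3.5(a) and a union bound, there is an $\mathbf a$ such that no $\mathbf a_j$ is stuck on any vector of $\mathcal W$.

Start with $w^0=(1,\dots,1)$. For $j=1,\dots,\ell$, choose a profile $\pi_j$ of $\mathbf a_j$ with $\langle w^{j-1},\pi_j\rangle\le|w^{j-1}|/G_j$. Let $w^j\in\mathcal W$ be the entrywise product of $w^{j-1}$ and $\pi_j$, rounded up. With $G_j^+=\max(1,G_j)$,

$$|w^j|\le|w^{j-1}|/G_j^++R/(4\ell).$$

Lemma 3.3 now gives $R/2\le|w^\ell|\le Rp/\prod_jG_j^++R/4$. Hence $4p\ge\prod_{j\in J}G_j$ for every $J$, which is the lower bound.

For the upper bound, let $L^*$ be the maximum in the statement. Cut $S_j$ into $\lceil M_j/L^*\rceil$ nearly equal parts, and give each combination of parts its own server. This takes at most $2^\ell p$ virtual servers, has load $O(L^*)$, and uses no randomness. ∎

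## 4 Deterministic Algorithms

### 4.1 A Simple Case: Join

We prove Theorem 1.2(c) for $q=S_1(x,z),S_2(y,z)$.

**Lower bound.** Write $G=G_1=G_2$. If $G<\log n$, then $L>\gamma M/\log n\ge\gamma M\log n/p$, and we are done. Otherwise apply Theorem 3.6 to $S_1$ and the packing $(v,1-v)$, with $v=1/\log\log n$. Since $(\log n)^v=2$,

$$p\ge c\,(v\log n)^{1-v}\,G\ge\frac c2\cdot\frac{\log n}{\log\log n}\cdot\frac{\gamma M_1}{L}.$$

**Upper bound.** Let $g$ be the least odd integer with $g^2\log g\ge8\log n$. Then $g^2=O(\log n/\log\log n)$. To each value of $z$ we assign a $g\times g$ array of *groups*, where a group is a list of $g$ servers.

An $S_1$-tuple will choose a row of its value's array, and go to a majority of the entries of each group in that row. An $S_2$-tuple will do the same with a column. Two joining tuples then meet in the group where the row and the column cross. It remains to balance the load.

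A *state* is a pair $T_2\subseteq T_1\subseteq[p]$ with $|T_1|\le p/16$ and $|T_2|\le p/(16\sqrt g)$. A group is *blocked* by $T$ if most of its entries lie in $T$. A row or column is *usable* if none of its groups is blocked by $T_2$, and fewer than $\sqrt g$ of them are blocked by $T_1$.

**Lemma 4.1.** *The arrays can be fixed so that, in every state, fewer than $p$ values have no usable row and fewer than $p$ values have no usable column.*

*Proof.* Choose all entries independently and uniformly, and fix a state. A group is blocked by $T$ with probability at most $2^g(|T|/p)^{g/2}$. This is at most $2^{-g}$ for $T_1$, and at most $2^{-g}g^{-g/4}$ for $T_2$. For large $g$, a row is therefore unusable with probability at most

$$g\,2^{-g}g^{-g/4}+2^g\,2^{-g\sqrt g}\le g^{-g/4}.$$

All $g$ rows of a value are unusable with probability at most $g^{-g^2/4}\le n^{-2}$, independently for different values. The same holds for columns. A union bound over states and sets of $p$ values bounds the failure probability by $2\cdot4^pn^pn^{-2p}<1$. ∎

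Each input server plans its messages one tuple at a time. We describe the first; the second uses columns. Let $B=\lceil16g^2m/p\rceil$. Let $T_1$ and $T_2$ be the sets of servers assigned at least $B$ and at least $2B$ tuples so far.

While some unplaced tuple has a usable row, place it as follows. In each group of that row that is not blocked by $T_1$, take a majority of entries outside $T_1$. In each remaining group, take a majority outside $T_2$.

A placement uses at most $g^2$ servers. At most $g^{3/2}$ of them are in $T_1$, and none is in $T_2$. Thus $B|T_1|\le mg^2$ and $B|T_2|\le mg^{3/2}$ at all times, so $(T_1,T_2)$ is always a state. No server is assigned more than $2B$ tuples.

When the process stops, Lemma 4.1 shows that fewer than $p$ join values remain. They account for at most $m/p$ tuples, which we send to all servers. The load is $O(Mg^2/p)$. ∎

### 4.2 An Algorithm for the General Case

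*Proof of Theorem 1.2(a).* Apply Lemma 3.1 with $d=\lceil C_0\log n\rceil$. Use the optimal HC shares of [5] for $p/\log n$ servers, rounded up. These satisfy $\prod_ip_i=O(p/\log n)$ and $M_j/P_j\le L_{\rm lower}(\mathbf M,p/\log n)$, so the $d$ copies need $O(p)$ virtual servers.

Send every tuple $t$ to all copies in $D(t)$. Since $\ell\varepsilon<1$, the projections of any answer share a copy. By (2), the load is $O(\max_j(M_j/p+M_j/P_j))$, which is within the stated bound. ∎

### 4.3 Lower Bound

*Proof of Theorem 1.2(b).* The upper bound is the better of part (a) and the cartesian product algorithm of Section 3.3.

For the lower bound, let $J$ be a set of $\tau^*$ disjoint atoms. Put $G=\min_jG_j$ and $h=2p/G^{\tau^*}$. We regard profiles as sets of servers.

Apply Lemma 3.5(b) to the indicator vector of $J$, and let $W(\mathbf a)=\bigcap_{j\in J}\pi_j(\mathbf a_j)$. The atoms in $J$ are disjoint, so $\mathbf E|W(\mathbf a)|\le h/2$. Hence at least half of all $\mathbf a$ have $|W(\mathbf a)|\le h$. There are at most $(p+1)^h$ sets of at most $h$ servers.

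Suppose first that $\ell(p+1)^hn^{-\theta}<1/2$. By Lemma 3.5(a), there is an $\mathbf a$ with $|W(\mathbf a)|\le h$ such that no $\mathbf a_j$ is stuck on the indicator of any such set. Starting from $W(\mathbf a)$, choose a profile for each atom outside $J$ in turn, each time shrinking the intersection by a factor of at least $G$. The final intersection is nonempty by Lemma 3.3. So $h\ge G^{\ell-\tau^*}$, that is, $2p\ge G^\ell$.

Otherwise $h=\Omega(\log n/\log p)$, that is, $p=\Omega(G^{\tau^*}\log n/\log p)$. Combining the two cases,

$$L=\Omega\Big(M\min\Big\{p^{-1/\ell},\ \Big(\frac{\log n}{p\log p}\Big)^{1/\tau^*}\Big\}\Big).\qquad∎$$

## 5 Databases with Heavy Hitters

Now allow arbitrary databases. As in [5, 13], all servers are told which values occur more than $m_j/p$ times in each column of each $S_j$, and how often. For a set $\mathbf x$ of variables, the *residual query* $q_{\mathbf x}$ omits these variables and any atom left empty.

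With shared randomness and equal cardinalities, the worst-case load is $M/p^{1/\psi^*}$ up to polylogarithmic factors, where $\psi^*=\max_{\mathbf x}\tau^*(q_{\mathbf x})$ [13]. The decomposition used there carries our bounds over. Below, $\mathbf x$ ranges over proper subsets of the variables in each maximum.

**Corollary 5.1.** *Suppose that $m_j\ge p^{a_j+1}$ for all $j$. Then both parts of Theorem 1.1 hold for the worst-case load over all databases with known heavy hitters, with $\max_{\mathbf x}L_\Lambda(q_{\mathbf x})$ in place of $L_\Lambda$. If the cardinalities are equal and $\log n\le p$, a deterministic algorithm achieves load $O(M(\log n/p)^{1/\psi^*})$.*

*Proof.* Call a value heavy for a variable if it is a heavy hitter in some column holding that variable. There are $O(p)$ such values. For each set $\mathbf x$, we compute in parallel the answers that are heavy exactly on $\mathbf x$.

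An atom contained in $\mathbf x$ has $O(p^{a_j})=O(m_j/p)$ relevant tuples, which we broadcast. In every other atom, the relevant tuples have frequencies at most $m_j/p$ in the columns outside $\mathbf x$. We batch and hash them on these columns, so (2) still holds. We then run the algorithm of Section 3.1 or 4.2 for $q_{\mathbf x}$, sending whole tuples.

For the lower bound, extend a matching database for $q_{\mathbf x}$ by placing the constant 1 in all positions of $\mathbf x$. Give each omitted atom a fixed matching containing $(1,\dots,1)$, and let one of the remaining input servers send its messages. All these databases have the same statistics. Keeping the answers that equal 1 on $\mathbf x$ gives an algorithm for $q_{\mathbf x}$, to which Theorem 1.1(a) applies. ∎

## 6 Conclusions

The packing bound of [5] is tight when the servers share randomness, and it can be raised when they do not. The increase is governed by the largest weight in a packing. For equal cardinalities we have determined it, for every query and up to a constant factor, when $\Lambda\le p^{1/\ell}$ and when $\Lambda\ge Cp\log p$.

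We have not determined the randomized load between these two ranges. For deterministic algorithms, our bounds for the triangle differ by a factor $(\log n)^{1/3}$. Our fixed hash functions come from existence proofs, and we do not give efficient constructions.

## A Hashing

*Proof of Lemma 3.1.* The argument is the standard one for expanders. Choose all hash functions independently and uniformly, and fix a batch $U$ for $S_j$ of size $b\ge1$. Since $U$ is a matching, its $db$ cells, one for each tuple and copy, are independent and uniform.

Reveal these cells one at a time. Whatever came before, each repeats an earlier cell of the same copy with probability at most $(b-1)/P_j\le\eta$. The probability of at least $\varepsilon db/2$ repeats is therefore at most

$$2^{db}\eta^{\varepsilon db/2}=2^{-db}.$$

Choose $C_0$ so that $2^d\ge4\ell n^k$ and $d\ge2/\varepsilon$. A union bound over all atoms and batches gives failure probability at most $\ell\sum_{b\ge1}(n^k2^{-d})^b<1$. So we can fix the functions so that every batch $U$ occupies at least

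$$(1-\varepsilon/2)\,d\,|U|\ \ge\ \lceil(1-\varepsilon)d\rceil\,|U|$$

distinct pairs of a copy and a cell.

Every subset of a batch is a batch. By Hall's theorem, each tuple $t\in U$ can therefore be given $\lceil(1-\varepsilon)d\rceil$ of its own pairs, with no pair given twice. A tuple has one cell in each copy, so its pairs lie in distinct copies. Let $D(t)$ be the set of those copies. ∎
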